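# Removal of Gaussian Noise by Recursive Estimation of the Density Gradient, with an Exact Consistency Threshold

Claude

*Autonomous unpublished manuscript*

Abstract—**The data filter of Fukunaga and Hostetler moves every observation along a kernel estimate of the log-density gradient, recomputes the estimate from the moved observations, and repeats. It is analyzed here for an arbitrary signal distribution in isotropic Gaussian noise. For periodic data, small steps, and smooth, rapidly decreasing radial kernels, we find the exact fraction of the noise variance up to which the gradient estimates stay consistent uniformly over the signal. This fraction is zero unless the Fourier transform of the kernel is constant near the origin. The Dirichlet kernel reaches every fraction below one, with the best possible error exponent. In Euclidean space, given the noise level and a vanishing proportion of auxiliary points, the filter recovers signals of bounded second moment at the minimax Wasserstein rate, up to a factor $(\ln\ln N)^{1/2}$. For periodic signals without a Gaussian factor, a stopping rule makes knowledge of the noise level unnecessary.**

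## I. Introduction

FILTERING by density gradients rests on the idea that noise carries observations away from the set on which the signal lies, and that the gradient of their density points back toward that set. Fukunaga and Hostetler [1] turned this idea into a recursion, now called blurring mean shift, and showed by experiment that it contracts a noisy data set onto its intrinsic surface. Their consistency theorems concern only the first gradient estimate. Every later estimate is computed from dependent points that carry the errors of all earlier steps. Cheng [2] studied convergence for a fixed sample, and Carreira-Perpiñán [3] and Chen [4] analyzed Gaussian data. Arias-Castro and Qiao [5] list the large-sample behavior of the recursion as an open question.

Formally, the recursion solves the heat equation backward in time. This was observed for mean shift in [6], for denoising autoencoders in [7], and for attention dynamics in [8]. With exact gradients, the points follow the probability flow of diffusion models [9]. Smart *et al.* [10] recently proposed the Gaussian kernel version as a denoiser and established recovery of Gaussian signals through a succession of limits. Kernel approximations of the forward heat equation have been studied for some time [11], [12]. The backward equation is ill posed, and we know of no earlier proof that the recursion follows it for a general signal. In this paper we determine when its estimates do so. The answer involves the flat-top kernels of Politis and Romano [13]. Linear Fourier methods are known to attain the optimal deconvolution rates [14], [15]; the point here is that the nonlinear recursion of [1] nearly attains them too, by moving the observations themselves.

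Section II gives the consistency threshold for periodic data and small steps. Section III evaluates it for particular kernels. Section IV treats complete removal of the noise in Euclidean space, an unknown noise level, clustering, and intrinsic dimensionality. Section V summarizes the results, and the longer proofs are collected in the Appendix.

## II. Consistency of the Recursive Gradient Estimates

### A. The Model and the Recursion

We observe $N$ independent $n$-dimensional vectors

$$X_j=S_j+\sigma Z_j \tag{1}$$

where $S_j$ has an arbitrary distribution $\nu$, $Z_j$ is an independent standard Gaussian vector, and $\sigma>0$ is fixed. Until Section IV, coordinates are taken modulo $2\pi$ and densities are relative to the uniform distribution. The Fourier coefficients of a function or measure $u$ are written $\tilde u(m)$, $m\in\mathbb Z^n$.

Put $t_*=\sigma^2/2$. For $0\le t<t_*$, let $p_t$ be the density of the signal in noise of variance $\sigma^2-2t$:

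$$\tilde p_t(m)=\tilde\nu(m)\,e^{-(t_*-t)|m|^2}. \tag{2}$$

Time $ft_*$ thus corresponds to removal of the fraction $f$ of the noise variance. Since

$$\partial_tp_t=-\Delta p_t=-\nabla\cdot(p_t\nabla\ln p_t), \tag{3}$$

the ideal trajectories

$$Y_j'(t)=\nabla\ln p_t(Y_j(t)),\qquad Y_j(0)=X_j \tag{4}$$

form an independent sample from $p_t$ at each time.

Let the kernel be radial, with Fourier transform $\kappa(|\xi|)$. We assume throughout that $\kappa$ is real, measurable, and continuous at zero, and that

$$\kappa(0)=1,\qquad \sup_{\rho\ge0}\rho^l|\kappa(\rho)|<\infty\quad(l=0,1,\dots). \tag{5}$$

Let $K$ be convolution with the periodic kernel of bandwidth $h$,

$$Ku(x)=\sum_m\kappa(h|m|)\,\tilde u(m)\,e^{\mathrm i m\cdot x}. \tag{6}$$

Write $\mu_t$ for the empirical distribution of the points $X_j(t)$, and put $\hat p_t=K\mu_t$ and $v_t=\nabla\ln\hat p_t$. The recursion of [1, eq. (45)], with step $a>0$, is

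$$X_j(t+a)=X_j(t)+a\,v_t(X_j(t)),\qquad t=0,a,2a,\dots \tag{7}$$

with $X_j(0)=X_j$. Between iterations we interpolate $X_j(t)$ linearly.

The kernel enters the results through two numbers,

$$r=\sup\{\rho:\kappa=1\text{ on }[0,\rho]\},\qquad M=\sup_\rho\rho^2\kappa(\rho). \tag{8}$$

They satisfy $M>0$ and $M\ge r^2$. We let $N\to\infty$ and $h\to0$ in such a way that

$$\sigma^{-2}h^2\ln N\to b\in[0,\infty], \tag{9}$$

which can always be arranged along a subsequence. The threshold is

$$f_c=\frac{\min(r^2,b)}{M}. \tag{10}$$

The error of the gradient estimates up to the fraction $f$ is

$$\mathcal E(f)=\max_{t=0,a,\dots;\ t\le ft_*}\ \sup_x|v_t(x)-\nabla\ln p_t(x)|. \tag{11}$$

We set $\mathcal E(f)=\infty$ if one of these density estimates fails to be everywhere positive.

### B. Uniform Consistency Below the Threshold

**Theorem 1.** *Assume (5), (9), $a\le N^{-1/2}$, and $0<f<f_c$. There is a constant $C$ such that, for all large $N$ and every $\nu$, with probability at least $1-Ch^2$,*

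$$\mathcal E(f)+\max_j\sup_{t\le ft_*}|X_j(t)-Y_j(t)|\le e^{fMt_*/h^2+C/h}\left(N^{-1/2}+e^{-r^2t_*/h^2}\right). \tag{12}$$

*The right side tends to zero.*

Appendix B contains the proof. Every observation therefore follows the path that knowledge of the noise-free distribution would prescribe.

The proof starts from the identity

$$\mu_tv_t=\nabla K\mu_t+(\mu_t-K\mu_t)v_t. \tag{13}$$

The first term of this flux is linear and amplifies errors at a rate of at most $M/h^2$. The second only transports what the kernel fails to reproduce. The errors to be amplified are the sampling error and the part of $p_0$ beyond frequency $r/h$. These are the two terms in parentheses in (12).

### C. Breakdown Above the Threshold

**Theorem 2.** *Assume (5), (9), and the following:*

1. *the kernel is smooth, and it and all its derivatives decrease faster than every power;*
2. $a\le N^{-1/2}e^{-1/h}$;
3. $f_c<f<1$.

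*Then there are signal distributions $\nu_N$ for which $\mathcal E(f)\to\infty$ in probability. If $b<fM$, each $\nu_N$ may be taken to be the uniform distribution.*

Appendix C treats $b<fM$, where sampling fluctuations cause the failure. Growth of fluctuations about the uniform state was studied for related models in [16], [17].

Appendix D treats the remaining case, in which more data do not help. A component of the signal just above frequency $r/h$ is carried to the most unstable frequency by repeated interaction with a second, slowly varying component. We compute this transfer exactly. To pass to the nonlinear recursion we adapt Grenier's method of high-order approximate solutions [18], which is also used in [17].

Theorem 2 concerns the gradient estimates, for a least favorable signal. It does not describe where the points go after the estimates have failed.

## III. Particular Kernels

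### A. Smooth Kernels

The Fourier transform of a probability density is less than one away from the origin, so a nonnegative kernel has $r=0$. The same is true of any kernel with a nonzero moment of positive order. For all such kernels covered by Theorem 2, including the Gaussian kernel, $f_c=0$ however slowly the bandwidth tends to zero. The customary bandwidths $h=N^{-c}$ give $b=0$, and hence $f_c=0$ for every kernel.

On the other hand, let $\kappa$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and zero beyond $1+\varepsilon$. With $h=\sigma/\sqrt{\ln N}$ we obtain $f_c\ge(1+\varepsilon)^{-2}$. Smooth, rapidly decreasing kernels can therefore remove any prescribed fraction less than one.

### B. The Dirichlet Kernel

The choice

$$\kappa(\rho)=1\quad(\rho\le1),\qquad\kappa(\rho)=0\quad(\rho>1) \tag{14}$$

makes $\hat p_t$ a truncated Fourier series and gives $r=M=1$. With the single bandwidth $h=\sigma/\sqrt{\ln N}$, the bound (12) becomes

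$$N^{-(1-f)/2+o(1)}\qquad\text{for every }0<f<1. \tag{15}$$

No estimator of $\nabla\ln p_{ft_*}$ has a better exponent uniformly in $\nu$. To see this, compare the signal densities $1$ and $1+\cos lx_1$, where $l=\lceil\sqrt{\ln N}/\sigma\rceil$. The chi-square distance between the laws of one observation is $e^{-\sigma^2l^2}/2\le1/(2N)$. The laws of the two samples are therefore within $1/2$ in total variation. The two gradients at time $ft_*$ differ somewhere by at least $le^{-(1-f)\sigma^2l^2/2}=N^{-(1-f)/2+o(1)}$. Under one of the two signals, any estimator errs by half this amount with probability at least $1/4$.

## IV. Applications

### A. Data Filtering in Euclidean Space

Now let the observations (1) lie in $R^n$, with $\sigma$ known. To keep the density estimate away from zero we add a sparse background, which moves with the data. Put $\ell=\ln N$ and proceed as follows.

1. Divide the observations by $\ell$.
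2. Adjoin $\lceil N/\ell\rceil$ independent points, uniform on $[-\pi,\pi]^n$.
3. Apply (7) to all the points, using the periodic kernel (14), $h=\sigma\ell^{-3/2}$, and $a=N^{-1/2}$. The estimates depend on the positions modulo $2\pi$, but the points move in $R^n$. Stop at the last iteration with $\sigma^2/\ell^2-2t\ge Ah^2\ln(1/h)$.
4. Discard the auxiliary points and multiply the others by $\ell$.

Let $\hat\nu_N$ be the empirical distribution of the result, and let $W_1$ be the Wasserstein distance of order one. The computation takes $N^{3/2}$ operations, up to a power of $\ln N$.

**Theorem 3.** *There is a constant $A=A(n)$ for which $\hat\nu_N\to\nu$ weakly in probability for every distribution $\nu$ on $R^n$. Moreover, for each $V>0$ there is a constant $C$ such that*

$$W_1(\hat\nu_N,\nu)\le C\left(\frac{\ln\ln N}{\ln N}\right)^{1/2} \tag{16}$$

*with probability tending to one, uniformly over all $\nu$ with $E|S_1|^2\le V$. No estimator has error $o((\ln N)^{-1/2})$ uniformly over this class.*

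Appendix E contains the proof. The lower bound is of the kind established in [15], and we include a short argument for completeness.

### B. Unknown Noise Level

The recursion itself does not involve $\sigma$, and it can detect when to stop. Return to periodic data and put $H=\sqrt{\ln(1/h)}$. Let $\hat t$ be the first iteration time at which $\hat p_t$ is not everywhere positive or $\sup_x|v_t(x)|>H$.

Say that $\nu$ has *no Gaussian factor* if it is not the convolution of a probability distribution with a Gaussian distribution of covariance $\varepsilon I$, $\varepsilon>0$. Without such a condition, $\sigma$ and $\nu$ are not identifiable. It holds for every distribution on a finite set or a lower-dimensional surface.

**Theorem 4.** *Use the kernel (14), with $h\to0$, $h^2\ln N\to\infty$, and $a\le N^{-1/2}$. For periodic data, every $\sigma>0$, and every $\nu$ with no Gaussian factor, $2\hat t\to\sigma^2$ and $\mu_{\hat t}\to\nu$ weakly, both in probability.*

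Appendix F contains the proof.

### C. Clustering and Intrinsic Dimensionality

The two uses proposed in [1] follow from the weak convergence in Theorem 3.

Suppose the data come from a finite mixture of Gaussian classes with distinct means and common covariance $\sigma^2I$. The proportion of filtered points in a small ball about each mean then tends to the probability of that class. This holds even when the mixture has a single mode, as it does for two equally likely classes whose means are less than $2\sigma$ apart. Individual class assignments remain subject to the Bayes error.

Suppose instead that $\nu$ has a continuous positive density on a compact $C^2$ submanifold of dimension $n_0$. Fix a ball of small radius $\rho$ centered on the submanifold. The covariance of the filtered points in the ball converges to that of the signal in the ball. The latter has $n_0$ eigenvalues of order $\rho^2$, and its other eigenvalues are $O(\rho^4)$. Local eigenvalue analysis thus finds $n_0$ even in regions much smaller than the noise.

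## V. Summary

With a suitable kernel, recursive gradient estimation is a method of deconvolution. For periodic data, small steps, and smooth, rapidly decreasing radial kernels, the estimates are consistent uniformly over the signal below the fraction (10) of the noise variance, and not above it. The Dirichlet kernel attains the optimal exponent at every fraction below one, and leads to nearly minimax recovery of the signal in Euclidean space.

The converse has not been proved for large steps, or for nonsmooth kernels such as the one behind the flat-window mean shift of [1]. Whether breakdown at $r^2/M$ occurs for a typical fixed signal is also left open.

## Appendix

### A. Basic Estimates

Throughout, $h$ is small. The letters $c,C$ denote positive constants, and $P$ denotes a factor of the form $Ch^{-C}$. They may change from line to line, but the constants do not depend on $\nu$, $N$, $h$, or $t$ unless stated. Put $\lambda(\rho)=\rho^2\kappa(\rho)$.

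Fix an integer $q\ge n+2$ so large that $\int_{R^n}\lambda(|\xi|)(1+|\xi|^2)^{-q}d\xi>0$. This is possible because $\lambda$ is bounded and is asymptotic to $\rho^2$ at zero. We use the Hilbert norm

$$\|u\|^2=\sum_m(1+h^2|m|^2)^{-q}|\tilde u(m)|^2 \tag{17}$$

with inner product $\langle\cdot,\cdot\rangle$. Let $\pi_0$ be a signed measure of total variation at most one and $U$ a vector field. Summing Fourier series and using (5) gives, for each fixed $l$,

$$\begin{gathered}
\|\pi_0\|+h\|\nabla\pi_0\|\le Ch^{-n/2},\qquad\|\nabla^lK\pi_0\|_\infty\le Ch^{-n-l},\\
\|\nabla^lKu\|_\infty\le P\|u\|,\qquad\|Ku\|_2+h\|\nabla Ku\|_2\le C\|u\|,\qquad\|\nabla\cdot U\|\le h^{-1}\|U\|_2.
\end{gathered}\tag{18}$$

Each coefficient of $\mu_0-p_0$ has mean zero and variance at most $1/N$. By Markov's inequality, with probability at least $1-Ch^2$,

$$\|\mu_0-p_0\|\le h^{-n/2-1}N^{-1/2}. \tag{19}$$

We always work on this event. For a smooth vector field $v$, define

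$$[v]_0=\sum_{l=0}^qh^l\|\nabla^lv\|_\infty,\qquad[v]_1=\sum_{l=1}^qh^{l-1}\|\nabla^lv\|_\infty,\qquad B_vu=-\nabla\cdot((u-Ku)v). \tag{20}$$

**Lemma 1.** *If $\|u\|$ and $\|\nabla u\|$ are finite, then*

$$\|uv\|\le C[v]_0\|u\|,\qquad|\langle\nabla\cdot(uv),u\rangle|\le C[v]_1\|u\|^2, \tag{21}$$

$$|\langle B_vu,u\rangle|\le Ch^{-1}[v]_0\|u\|^2. \tag{22}$$

*Proof:* The square of the norm dual to (17) is $\sum_l\binom qlh^{2l}\|\nabla^l\varphi\|_2^2$. The first bound follows by duality from the product rule.

For the second, put $\varphi=(1-h^2\Delta)^{-q}u$, whose dual norm is $\|u\|$. Then

$$\langle\nabla\cdot(uv),u\rangle=-\sum_l\binom qlh^{2l}\int\nabla^l\varphi\cdot\nabla^l(v\cdot\nabla\varphi).$$

The part of the integral in which no derivative falls on $v$ equals $-\frac12\int(\nabla\cdot v)|\nabla^l\varphi|^2$. Every other part has at least one derivative on $v$ and at most $l$ on each factor $\varphi$. This proves (21).

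Finally, $B_vu=-\nabla\cdot(uv)+\nabla\cdot(vKu)$, so (18) and (21) give (22). ∎

Let $D=-\Delta K$. It is self-adjoint for (17), with eigenvalues $h^{-2}\lambda(h|m|)\le M/h^2$. As long as $\hat p_t\ge h/2$, (18) bounds the speeds of the points and the space and time derivatives of $v_t$ by $P$. Hence $X_j'(t)=v_t(X_j(t))+O(Pa)$. By (13) and (18),

$$\partial_t\mu=D\mu+B_v\mu+E,\qquad\|E\|\le Pa. \tag{23}$$

The function $g_t=p_t-Kp_t$ contains only frequencies $|m|\ge r/h$. For $t_*-t\ge h^2$, (2) therefore gives

$$\|g_t\|_{C^{q+1}}\le Ce^{-(t_*-t-h^2)r^2/h^2}\sum_m(1+|m|)^{q+1}e^{-h^2|m|^2}\le Pe^{-(t_*-t)r^2/h^2}. \tag{24}$$

Subtracting (3) from (23), we find that $u=\mu-p$ satisfies

$$\partial_tu=Du+B_vu+Q,\qquad\|Q\|\le P\left(e^{-(t_*-t)r^2/h^2}+a\right), \tag{25}$$

where $Q=\Delta g-\nabla\cdot(gv)+E$. No linearization has been made.

**Lemma 2.** *Let $a\le e^{-1/h}$. Suppose that at every iteration before time $t_1$ the density estimate is positive and $\|v\|_\infty\le H=\sqrt{\ln(1/h)}$. Then $\hat p\ge h$ and $[v]_0\le h^{-1/2}$ throughout $[0,t_1]$.*

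*Proof:* Since $\hat p$ has mean one, $e^{-CH}\le\hat p\le e^{CH}$ at those iterations. During a step, $\hat p$ and $\nabla\hat p$ change by at most $Pa$. With $\varepsilon=1/10$, it follows that $\hat p\ge h^\varepsilon$ and $|\nabla\hat p|\le h^{-\varepsilon}$ throughout.

Take $l$ large. The Landau–Kolmogorov interpolation inequality and (18) give, for $0\le i\le q$,

$$\|\nabla^{1+i}\hat p\|_\infty\le C\|\nabla\hat p\|_\infty^{1-i/l}\|\nabla^{1+l}\hat p\|_\infty^{i/l}\le h^{-i-2\varepsilon}.$$

A derivative of $v$ of order $j$ is a sum of products of factors $\nabla^{1+i}\hat p/\hat p$ whose orders add to $j+1$. It is therefore $O(h^{-j-3\varepsilon})$ for $j\le q$. ∎

### B. Uniform Consistency

We prove Theorem 1. Since $f<1$, the densities $p_t$, $t\le ft_*$, have a positive lower bound $c_0$ and bounded derivatives, uniformly in $\nu$.

Consider the largest interval starting at zero, within $[0,ft_*]$, on which $\|\hat p_t-p_t\|_{C^{q+1}}\le c_0/2$. The inequality is strict at zero by (18), (19), and (24). On this interval $[v]_0\le C$, so (22) and (25) give

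$$\frac d{dt}\|u\|\le\left(\frac M{h^2}+\frac Ch\right)\|u\|+P\left(e^{-(t_*-t)r^2/h^2}+a\right).$$

Using Gronwall's inequality and $M\ge r^2$, and absorbing $P$ into $e^{C/h}$, we obtain

$$\|u_t\|\le e^{Mt/h^2+C/h}\left(N^{-1/2}+e^{-r^2t_*/h^2}\right). \tag{26}$$

Because $\hat p-p=Ku-g$, a bound of the same form holds for $\|\hat p-p\|_{C^{q+1}}$. For $f<f_c$ it tends to zero. By continuity, the interval is all of $[0,ft_*]$, and the bound on $\mathcal E(f)$ follows.

The velocity of $X_j$ differs from $\nabla\ln p_t(X_j)$ by at most a bound of the form (26), plus $Pa$. The field $\nabla\ln p_t$ has a bounded Lipschitz constant. A second use of Gronwall's inequality completes the proof of (12). ∎

### C. Breakdown Caused by Sampling

We prove Theorem 2 when $b<fM$. Let $\nu$ be uniform, so that $p_t=1$, $u=\mu-1$, and $Q=E$. Define

$$R(t)=h^2\langle Du,u\rangle/\|u\|^2.$$

Let $\Lambda$ be the largest eigenvalue of $D$, attained at the frequency $m_0$. Then $h^2\Lambda\to M$ and $h|m_0|\le C$.

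For real, even, summable weights $w_m$, the statistic $N\sum_{m\ne0}w_m|\tilde\mu_0(m)|^2$ has mean $\sum w_m$ and variance at most $2\sum w_m^2$. Apply this to the numerator and denominator of $R(0)$. By the choice of $q$, both means are positive and of order $h^{-n}$, while the variances are $O(h^{-n})$. Also, the law of $\sqrt N\,\tilde\mu_0(m_0)$ does not depend on $m_0\ne0$ and tends to a complex Gaussian law. Thus there is $c_1>0$ such that, with probability tending to one,

$$R(0)\ge3c_1,\qquad\|u_0\|>N^{-1/2},\qquad|\tilde u_0(m_0)|\ge hN^{-1/2}.$$

We show that on this event $\mathcal E(f)>H$. Suppose not, so that Lemma 2 applies up to $t_1=ft_*$.

Put $\vartheta(t)=Ch^{-1}[v]_0+C\|E\|/\|u\|$, with $C$ large. By (5) and (21), $\|h^2DB_vu\|\le Ch^{-1}[v]_0\|u\|$. The contribution of $Du$ to $R'$ is nonnegative by the Cauchy–Schwarz inequality. Hence

$$R'\ge-\vartheta,\qquad\left|(\ln\|u\|)'-h^{-2}R\right|\le\vartheta,\qquad|\tilde u'(m_0)-\Lambda\tilde u(m_0)|\le\vartheta\|u\|. \tag{27}$$

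Consider the largest initial interval, within $[0,t_1]$, on which $R\ge2c_1$ and $\|u\|\ge N^{-1/2}$. On it $\vartheta\le Ch^{-3/2}$ by Lemma 2. Since $v=\nabla Ku/\hat p$, we also have $\vartheta\le P\|u\|+Pe^{-1/h}$.

By (27), $\|u\|$ grows on this interval at an exponential rate of at least $c_1/h^2$. But $\|u\|\le Ch^{-n/2}$ always. For any fixed $B$, therefore, $\|u\|\le h^B$ except during a final stretch of length at most $C_Bh^2\ln(1/h)$. For large $B$,

$$\int\vartheta\,dt\le Ph^B+C_Bh^{1/2}\ln(1/h)\to0.$$

So $R$ stays above $2c_1$, and the interval is all of $[0,t_1]$.

Let $t_2=t_1-C_Bh^2\ln(1/h)$. Then $\int_0^{t_2}\vartheta\,dt\le Ph^B$, and $\|u_t\|\le2\|u_0\|e^{\Lambda t}$. The last inequality of (27), together with (19), gives

$$|e^{-\Lambda t_2}\tilde u_{t_2}(m_0)-\tilde u_0(m_0)|\le Ph^BN^{-1/2}.$$

For large $B$ we conclude that $|\tilde u_{t_2}(m_0)|\ge\frac12hN^{-1/2}e^{\Lambda t_2}$. This tends to infinity because $b<fM$. A Fourier coefficient of a probability measure has modulus at most one, so we have a contradiction. ∎

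### D. Breakdown Caused by the Kernel

In the remaining case of Theorem 2, $r^2<fM\le b$. Since $\mathcal E$ is nondecreasing, we may decrease $f$ and assume $r^2<fM<b$.

We first consider infinitely many points and infinitesimal steps, with data depending only on $y=x_1/h$. Put $\tau=t/h^2$ and $T=t_*/h^2$. The operator $K$ becomes convolution with the smooth, rapidly decreasing function $k_1$ on the line whose transform is $\kappa(|\xi|)$. The equation is

$$\partial_\tau\bar\mu=-\partial_y(\bar\mu\,\partial_y\ln K\bar\mu)=-\partial_y^2K\bar\mu-\partial_y\big((\bar\mu-K\bar\mu)\,\partial_y\ln K\bar\mu\big). \tag{28}$$

For $\delta,\zeta>0$ we take

$$\bar\mu_0=1+2\alpha\cos\delta y+2\beta\cos\zeta y. \tag{29}$$

Represent $\bar\mu_\tau$ as the image of Lebesgue measure under $y\mapsto y+d_\tau(y)$. Then $K\bar\mu=G(d)$ and $d'=F(d)$, where

$$G(d)(y)=\int k_1(y-y'-d(y'))\,dy',\qquad F(d)(y)=(\partial_y\ln G(d))(y+d(y)).$$

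On a small ball about zero in the space of bounded continuous functions, $G\ge1/2$. The maps $F$ and $G$ are smooth there, with bounded derivatives of every order, and $F(0)=0$. The initial displacement solves

$$d_0+(2\alpha/\delta)\sin\delta(y+d_0)+(2\beta/\zeta)\sin\zeta(y+d_0)=0.$$

It is smooth in $(\alpha,\beta)$ near zero, locally uniformly in $(\delta,\zeta)$. On any bounded time interval the solution therefore exists for small $(\alpha,\beta)$ and depends smoothly on them.

For $\mathbf m=(m_1,m_2)$, let $d_{\mathbf m}(\tau)$ and $G_{\mathbf m}(\tau)$ be the Taylor coefficients of $\alpha^{m_1}\beta^{m_2}$ in $d_\tau$ and $G(d_\tau)$. Put $|\mathbf m|=m_1+m_2$ and $w_{\mathbf m}=m_1\delta^2+m_2\zeta^2$.

**Lemma 3.** *If $r^2<fM$, there are an index $\mathbf m\ne0$, a number $\Gamma>1/f$, and a nonempty open set of pairs $(\delta,\zeta)$ on which, uniformly for all large $\tau$,*

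$$\|G_{\mathbf m}(\tau)\|_\infty\ge c\,e^{\Gamma w_{\mathbf m}\tau}. \tag{30}$$

*Proof:* By induction in (28), the coefficient of $\alpha^{m_1}\beta^{m_2}$ in $\bar\mu$ is a trigonometric polynomial with frequencies at most $m_1\delta+m_2\zeta$. This highest frequency arises only from products of highest frequencies. Its amplitude may thus be computed by replacing each $2\cos(\cdot)$ in (29) by $e^{\mathrm i(\cdot)}$.

*Case $r=0$.* Fix an integer $j>2/f$. Choose $\delta$ with $\kappa(\delta)\ne1$, so small that the numbers $\chi_l=1-\kappa(l\delta)$, $l\le j$, are at most a small $\varepsilon$ in absolute value. Set $\beta=0$; the value of $\zeta$ is immaterial.

Let $c_l$ be the amplitude of $\alpha^le^{\mathrm il\delta y}$, and put $\lambda_l=l^2(1-\chi_l)$. In the time $s=\delta^2\tau$, (28) gives $c_1=e^{\lambda_1s}$ and, for $2\le l\le j$,

$$c_l'=\lambda_lc_l+(-1)^l\,l\,\chi_1(1-\chi_1)^{l-1}c_1^l+\cdots,\qquad c_l(0)=0.$$

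Each omitted term is $O(\varepsilon)$ times a product of at least two amplitudes, not all equal to $c_1$, whose indices add to $l$. For any product of at least two such amplitudes, the corresponding $\lambda$'s add to at most

$$(1+\varepsilon)\big((l-1)^2+1\big)\le\lambda_l-1.$$

Induction now gives $|c_l|\le C|\chi_1|e^{\lambda_ls}$. Integrating the equation for $c_j$,

$$e^{-\lambda_js}c_j=\chi_1\left(\frac{(-1)^j}{j-1}+O(\varepsilon)+O(e^{-s})\right).$$

The growth rate in $\tau$, divided by $w_{(j,0)}=j\delta^2$, is $j(1-\chi_j)>j/2>1/f$. Since $\kappa(j\delta)\ne0$, (30) follows, uniformly near the chosen $\delta$.

*Case $r>0$.* Take $\delta<r$. For $\beta=0$, the solution is exactly $1+\alpha e^{\delta^2\tau+\mathrm i\delta y}$, because $\bar\mu-K\bar\mu$ vanishes. Put

$$\xi_l=\zeta+l\delta,\qquad\chi_l=1-\kappa(\xi_l),\qquad\omega_l=\lambda(\xi_l)-l\delta^2.$$

Write the amplitude of $\alpha^l\beta e^{\mathrm i\xi_ly}$ as $e^{l\delta^2\tau}z_l$. Expanding the logarithm in (28) gives

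$$z_l'=\omega_lz_l+\delta\xi_ls_l,\qquad s_l=\sum_{i<l}(-1)^{l-i-1}\chi_iz_i,$$

with $z_0(0)=1$ and $z_l(0)=0$ for $l\ge1$. Since $s_{l+1}=\chi_lz_l-s_l$, the Laplace transform of $z_j$, for $j\ge1$, is

$$\delta\xi_j\chi_0\,\frac{\prod_{l=1}^{j-1}(\omega_l+\delta\xi_l\chi_l-w)}{\prod_{l=0}^{j}(w-\omega_l)}. \tag{31}$$

The function $\lambda$ is smooth and $\lambda'(r)=2r>0$, so it attains its maximum at some $\rho_*>r$. By the definition of $r$, there is $\zeta\in(r,\rho_*)$ with $\kappa(\zeta)\ne1$ and $\zeta^2<fM$. Take $\delta$ small and fix $l_0=\lceil\rho_*/\delta\rceil$. Then $\max_{l\le l_0}\omega_l=M-O(\delta)$ and $l_0\delta^2=O(\delta)$. On an open set of pairs $(\delta,\zeta)$ we therefore have $\chi_0\ne0$ and

$$\max_{l\le l_0}\omega_l>(\zeta^2+l_0\delta^2)/f. \tag{32}$$

We claim that this set contains a pair for which

$$\omega_j\ne\omega_l,\qquad\omega_j\ne\omega_l+\delta\xi_l\chi_l\qquad(0\le l<j\le l_0). \tag{33}$$

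Each of these finitely many conditions fails on a closed set. It suffices to show that none fails on an open set. Use $x=\xi_j$ and $z=\xi_l$ as coordinates, and put $i=j-l$.

The first equality reads $\lambda(x)-\lambda(z)=(x-z)^2/i$. It cannot hold on a rectangle, because the mixed difference in $x$ and $z$ vanishes on the left and not on the right. The second reads

$$\lambda(x)-\lambda(z)=(x-z)\big(x-z\kappa(z)\big)/i.$$

If this holds on a rectangle, taking a mixed difference shows that $z\kappa(z)=-z+c_2$ for some real constant $c_2$. Substitution then shows that $\lambda(z)-(z^2-c_2z)/i$ is constant. But $\lambda(z)=-z^2+c_2z$, so this is impossible. The claim follows.

Choose a pair satisfying (33), and let $j$ maximize $\omega_l$ over $l\le l_0$. If $j\ge1$, then $\omega_j$ is the largest pole of (31), it is simple, and its residue is nonzero. If $j=0$, then $z_0=e^{\omega_0\tau}$. In both cases, the amplitude of $\alpha^j\beta e^{\mathrm i\xi_jy}$ is asymptotic to a nonzero multiple of $e^{\lambda(\xi_j)\tau}$, uniformly near the chosen pair. Finally, $\lambda(\xi_j)\ge\omega_j>0$, so $\kappa(\xi_j)\ne0$. Now (32) gives (30) with $\mathbf m=(j,1)$. ∎

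*Growth to finite amplitude.* Fix a pair in the open set of Lemma 3. For each $h$, let $\delta$ and $\zeta$ be the integer multiples of $h$ nearest to its coordinates, so that (29) is $2\pi$-periodic in $x_1$. The constants below do not depend on $h$.

Choose $\gamma>0$ with $(\Gamma-\gamma)f>1$, and a constant $0<\gamma_1\le\gamma\min(\delta^2,\zeta^2)$. Let $C_F$ be the Lipschitz constant of $F$. Choose $J$ at least the order of the index in Lemma 3, and so large that $(J+1)\gamma_1\ge C_F+1$. Define

$$W(\tau)=\max_{1\le|\mathbf m|\le J}w_{\mathbf m}^{-1}\ln\|d_{\mathbf m}(\tau)\|_\infty.$$

By the chain rule, $\|G_{\mathbf m}\|_\infty\le Ce^{w_{\mathbf m}W}$. So (30) gives $W(\tau)\ge\Gamma\tau-C$ for large $\tau$. The linear equations satisfied successively by the $d_{\mathbf m}$ give $W(\tau)\le C(1+\tau)$.

Let $\tau_1$ maximize $W(\tau)-\gamma\tau$ on $[0,fT]$, and put $W_1=W(\tau_1)$. For small $h$,

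$$W_1\ge(\Gamma-\gamma)fT-C\ge T.$$

In particular, $\tau_1\to\infty$.

For $\theta_1,\theta_2\in[0,\varepsilon]$, with $\varepsilon\le1/4$, take

$$\alpha=\theta_1e^{-\delta^2W_1},\qquad\beta=\theta_2e^{-\zeta^2W_1}.$$

Because $W_1\ge T$, the function $1+2\alpha e^{\delta^2T}\cos\delta y+2\beta e^{\zeta^2T}\cos\zeta y$ is a probability density. We take it as the signal $\nu_N$. By (2), its noisy density $p_0$ is (29).

Let $d^J=\sum_{1\le|\mathbf m|\le J}\alpha^{m_1}\beta^{m_2}d_{\mathbf m}$, and put $\psi(\tau)=\varepsilon e^{-\gamma_1(\tau_1-\tau)}$. By the choice of $\tau_1$, the term of index $\mathbf m$ has norm at most $\psi(\tau)^{|\mathbf m|}$ on $[0,\tau_1]$. Taylor's formula therefore gives $\|(d^J)'-F(d^J)\|_\infty\le C\psi^{J+1}$.

The first-order coefficients at time zero have norms $2/\delta$ and $2/\zeta$. Hence $\alpha+\beta\le C\psi(0)$, and the initial error is at most $C\psi(0)^{J+1}$. For small $\varepsilon$, Gronwall's inequality and the choice of $J$ show that the solution stays in the ball on $[0,\tau_1]$, with

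$$\|d-d^J\|_\infty\le C\psi^{J+1},\qquad\|d\|_\infty\le C\psi. \tag{34}$$

At time $\tau_1$, $d^J$ is a polynomial of degree at most $J$ in $(\theta_1,\theta_2)$, and one of its coefficients has norm one. Lagrange interpolation shows that its norm is at least $c\varepsilon^J$ somewhere in $[0,\varepsilon]^2$. Choose such a point, and fix $\varepsilon$ so small that $\|d_{\tau_1}\|_\infty\ge c\varepsilon^J/2$.

By (34), $\|d\|_\infty\le c\varepsilon^J/4$ a fixed time earlier. At some time $\tau_2\le\tau_1$, therefore, $\|F(d)\|_\infty$ exceeds a positive constant. In the original variables, $\bar v=\nabla\ln K\bar\mu$ satisfies

$$\|\bar v\|_\infty\ge c/h\qquad\text{at }t=h^2\tau_2\le ft_*. \tag{35}$$

*Return to the sample.* By (34), $K\bar\mu-1$ and each of its $y$-derivatives are $O(\psi)$. Along a trajectory, $\ln\bar\mu$ changes at the rate $-\partial_y^2\ln K\bar\mu$. Hence $\bar\mu-1=O(\psi)$ as well.

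Now put $u=\mu-\bar\mu$. By (23) and (28),

$$\partial_tu=Du+B_vu-\nabla\cdot\big((\bar\mu-K\bar\mu)(v-\bar v)\big)+E.$$

As long as $\|Ku\|_{C^{q+1}}\le1/4$, we have $\hat p\ge1/4$ and $[v]_0\le C(1+\psi/h)$. Also $v-\bar v=(\nabla Ku-\bar vKu)/\hat p$, so $\|v-\bar v\|_2\le C\|u\|/h$. Thus (18) and (22) give

$$\frac d{dt}\|u\|\le\left(\frac{M+C\psi}{h^2}+\frac Ch\right)\|u\|+Pa.$$

Since $\int\psi\,dt\le Ch^2$, we obtain $\|u\|\le e^{fMt_*/h^2+C/h}N^{-1/2}$. This is at most $e^{-c/h^2}$, because $fM<b$. The bound on $Ku$ therefore persists up to time $h^2\tau_1$.

It follows that (35) holds for $v$ with a smaller constant. It also holds at the preceding iteration, because $v$ changes by at most $Pa$ in one step. The true gradient $\nabla\ln p_t$ is bounded, so $\mathcal E(f)\ge c/h$ on the event (19). This completes the proof of Theorem 2. ∎

### E. Filtering in Euclidean Space

We prove Theorem 3, working in the rescaled variables. Now $t_*=\sigma^2/(2\ell^2)$ and $e^{-t_*/h^2}=N^{-1/2}$. Put $s=2(t_*-t)$ and $L=\ln(1/h)$. For large $N$, $Ah^2L\le s\le1$ during the run. We take $A\ge1$. Until $A$ is fixed, $C$ and $P$ depend only on $n$.

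Let $\eta$ be the proportion of auxiliary points, so that $h\le\eta\le2/\ell$. Let $p_t^0$ be the density of $S_1/\ell+\sqrt sZ_1$ modulo $2\pi$, and put $p_t=(1-\eta)p_t^0+\eta$. Then (3), (19), (24), and (25) hold as before.

*Derivatives of the density.* For $l\le q+1$,

$$|\nabla^lp_t|\le C(L/s)^{l/2}p_t. \tag{36}$$

To prove this, let $\phi_s$ be the Gaussian density of covariance $sI$. Where $|x|^2\le8(n+1)Ls$, we have $|\nabla^l\phi_s|\le C(L/s)^{l/2}\phi_s$. Elsewhere,

$$|\nabla^l\phi_s(x)|\le Cs^{-(n+l)/2}e^{-|x|^2/4s}\le Cs^{-l/2}h\,e^{-|x|^2/8}.$$

Summing over the periodic translates, averaging over the signal, and using $p_t\ge h$ gives (36).

*Error of the estimates.* As long as $\|\hat p-p\|_{C^{q+1}}\le h/2$, the estimate is at least $h/2$ and satisfies (36) with a larger constant. Hence $[v]_0\le C/h$ and $[v]_1\le C/(Ah^2)$.

For the kernel (14), $K$ is an orthogonal projection. Put $z=u-Ku$. Then $B_vu=-\nabla\cdot(zv)$ and $(I-K)D=0$. Project (25) onto the two components and use (21). For large $A$,

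$$\frac d{dt}\|z\|\le h^{-2}\|z\|+PN^{-1/2}e^{t/h^2},$$

$$\frac d{dt}\|Ku\|\le h^{-2}\|Ku\|+P\|z\|+PN^{-1/2}e^{t/h^2}.$$

Solving these in turn and using (18) and (24),

$$\|\hat p-p\|_{C^{q+1}}\le PN^{-1/2}e^{t/h^2}=Pe^{-s/2h^2}\le Ph^{A/2}. \tag{37}$$

For large $A$ this is less than $h/2$, so (37) holds throughout the run.

By (36), the Lipschitz constant of $\nabla\ln p_t$ is at most $h^{-2}$ for large $A$. Let $Y_j$ be the trajectories (4) of this field in $R^n$. Gronwall's inequality and (37) give $|X_j-Y_j|\le Ph^{A/2}$. Fix $A$ so large that this is at most $h$. In the original units the error is then at most $\sigma/\sqrt{\ln N}$.

*Law of the ideal points.* The $N$ points $Y_j$ belonging to the observations are independent and identically distributed. The flow carries $p_0$ to $p_t$, and these points account for the proportion $1-\eta$ of the mass. Their law modulo $2\pi$ is therefore within $\eta/(1-\eta)$ of $p_t^0$ in total variation. By (36), each moves a distance of at most

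$$C\int\sqrt{L/s}\,dt\le C\sqrt L/\ell.$$

Thus both $Y_j$ and $S_j/\ell+\sqrt sZ_j$ lie in $(-\pi,\pi)^n$ with probability tending to one. The total variation distance between their laws on $R^n$ tends to zero. At the final time, $\ell^2s=O(L/\ell)\to0$. The law of $\ell Y_j$ therefore converges weakly to $\nu$, and the law of large numbers gives the first assertion.

Suppose $E|S_1|^2\le V$. Both $\ell Y_j$ and $S_j+\ell\sqrt sZ_j$ then have second moment $O(L)$. By Chebyshev's inequality, the total variation distance between their laws is $O(\eta+L/\ell^2)=O(1/\ell)$. A maximal coupling and the Cauchy–Schwarz inequality bound their Wasserstein distance by $C\sqrt{L/\ell}$. The residual noise contributes another $C\sqrt{L/\ell}$.

Finally, the expected distance $W_1$ between a law on $R^n$ and its empirical distribution from $N$ points is at most $CN^{-c}$ times the root of its second moment, with $c,C$ depending only on $n$ [19, Theorem 1]. Since $L=O(\ln\ln N)$, (16) follows.

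*Lower bound.* Let $\phi$ be a centered isotropic Gaussian density with second moment $V$. The signal densities $\phi(x)(1\pm\sin\xi x_1)$ also have second moment $V$. Testing with $\xi^{-1}\sin\xi x_1$ shows that their distance $W_1$ is at least $1/(2\xi)$ for large $\xi$.

The corresponding observation densities are $(\phi*\phi_{\sigma^2})(x)\,(1\pm e^{-c\xi^2}\sin c'\xi x_1)$, for constants $c,c'>0$. With $\xi=C\sqrt{\ln N}$ and $C$ large, the total variation distance between the laws of the two samples tends to zero. Under one of the two signals, any estimator errs by at least $1/(4\xi)$ with probability at least $1/2-o(1)$. ∎

### F. Unknown Noise Level

We prove Theorem 4. Here $b=\infty$ and $f_c=1$. Fix $0<\varepsilon<t_*$. By Theorem 1, the density estimates are positive and the gradient estimates are bounded up to time $t_*-\varepsilon$. Since $H\to\infty$, we have $\hat t\ge t_*-\varepsilon$ for large $N$.

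Lemma 2 applies up to time $\min(\hat t,2t_*)$ and gives $[v]_1\le h^{-3/2}$. Put $z=\mu-K\mu$. Projecting (23) and using (21),

$$\frac d{dt}\|z\|\le Ch^{-3/2}\|z\|+Pa.$$

By (19) and (24), $\|z_0\|\le Pe^{-t_*/h^2}$. Hence $\|z\|\le e^{-c/h^2}$ on the whole interval.

For each fixed $m$, (23) now reads $\tilde\mu'(m)=|m|^2\tilde\mu(m)+O(Pe^{-c/h^2})$. Therefore

$$\sup_{t\le\min(\hat t,\,2t_*)}\left|\tilde\mu_t(m)-e^{(t-t_*)|m|^2}\tilde\nu(m)\right|\to0, \tag{38}$$

uniformly over the samples satisfying (19).

Suppose that $\hat t>t_*+\varepsilon$ for a sequence of such samples with $N\to\infty$. By (38), a weak limit point of the probability measures $\mu_{t_*+\varepsilon}$ has coefficients $e^{\varepsilon|m|^2}\tilde\nu(m)$. Then $\nu$ has a Gaussian factor of covariance $2\varepsilon I$, contrary to assumption.

Thus $\hat t\to t_*$ in probability. By (38), every Fourier coefficient of $\mu_{\hat t}$ converges in probability to that of $\nu$, which gives the weak convergence. ∎
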